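\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{An Inertia Formula for the Memory of\\ Heterogeneous ADMM-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for minimizing a sum of two convex functions on $\R^N$ are considered, in which the two proximal subproblems use two prescribed inner products $M$ and $W$. The model is the heterogeneous ADMM for sparse elliptic optimal control, where $M$ and $W$ come from the consistent and the lumped mass matrix. We ask how many real numbers a linear method of this kind must carry between iterations in order to converge on every solvable convex problem. The answer is shown to be
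\[
N+\min\Big\{n_++n_-,\ \Big\lceil\tfrac12\big(N-\max\{n_+,n_-\}\big)\Big\rceil\Big\},
\]
where $n_+$ and $n_-$ count the positive and negative eigenvalues of $W-M$. In particular $\lceil7N/5\rceil$ numbers always suffice, and the constant $7/5$ is sharp. The upper bound rests on a method in which each extra number compensates for two eigendirections. All methods that carry only $N$ numbers are also determined. Finally, the heterogeneous ADMM is shown to diverge on some convex problems whenever $M$ and $W$ are not proportional, and a replacement for the control problem is given which converges linearly, uniformly in the mesh, for every penalty parameter.
\end{abstract}

\section{Introduction}

The starting point of this paper is the sparse optimal control problem \cite{Stadler}
\begin{equation}\label{P}\tag{P}
\left\{\begin{aligned}
&\min\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Omega)}+\beta\|u\|_{L^1(\Omega)}\\
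&\ \text{s.t.}\quad Ay=u+y_c\ \text{in }\Omega,\qquad y=0\ \text{on }\partial\Omega,\qquad a\le u\le b,
\end{aligned}\right.
\end{equation}
where $\Omega\subset\R^n$ is a bounded convex domain, $A$ is a symmetric coercive elliptic operator, $\alpha,\beta>0$ and $a<0<b$. Using linear finite elements and nodal quadrature, Song, Yu, Wang and Zhang \cite{SYWZ} reduce \eqref{P} to
\begin{equation}\label{min}
\min_{x\in\R^N}\ f(x)+g(x)
\end{equation}
with
\begin{equation}\label{fg}
\begin{aligned}
f(u)&=\tfrac12\|K_h^{-1}M_h(u+y_c)-y_d\|_{M_h}^2+\tfrac\alpha4\|u\|_{M_h}^2,\\
g(z)&=\tfrac\alpha4\|z\|_{W_h}^2+\beta\|W_hz\|_1+\delta_{[a,b]^N}(z).
\end{aligned}
\end{equation}
Here $K_h$, $M_h$ and $W_h$ are the stiffness, mass and lumped mass matrices, and $\delta$ denotes an indicator function. The proximal problem for $f$ is convenient in the inner product $M_h$, while the one for $g$ is explicit in the inner product $W_h$. Their heterogeneous ADMM (hADMM) therefore uses both:
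\begin{equation}\label{hADMM}
\left\{\begin{aligned}
u^{k+1}&=\arg\min_u\ f(u)+\ip{M_h\lambda^k}{u}+\tfrac\sigma2\|u-z^k\|^2_{M_h},\\
z^{k+1}&=\arg\min_z\ g(z)-\ip{M_h\lambda^k}{z}+\tfrac\sigma2\|u^{k+1}-z\|^2_{W_h},\\
\lambda^{k+1}&=\lambda^k+\tau\sigma(u^{k+1}-z^{k+1}).
\end{aligned}\right.
\end{equation}
They prove convergence, also with inexact solves, for $0<\tau\le1$ and $0<\sigma\le\alpha/4$. The same device is used for other control problems in \cite{SongYu,CSZY}.

The classical ADMM converges on every convex problem \eqref{min} that has a KKT point. Being a form of Douglas--Rachford splitting \cite{LM,EB}, it needs to carry only one vector between iterations. In contrast, \eqref{hADMM} carries two vectors, and its analysis depends on strong convexity. This suggests the following question. \emph{Given solvers for the two subproblems in inner products $M$ and $W$, how many real numbers must a method carry between iterations if it is to converge on all convex problems?}

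Let us recall what is known. Ryu \cite{Ryu} studied splittings with scalar coefficients that evaluate each resolvent once. He proved that for $N\ge2$ Douglas--Rachford splitting is the only one-vector method that converges on all solvable monotone inclusions. The least number of vectors for more operators was found in \cite{Ryu,MT,MBG}. The work closest to ours is that of Nilsson, \AA kerman and Giselsson \cite{NAG}. They showed that for convex minimization the two scalar step sizes may differ, and they found the exact range of the relaxation parameter. Santamaria \cite{San} extended this to variable relaxation and to a common metric. These results concern proportional $M$ and $W$. For a general pair, the standard remedy is to add proximal terms to the ADMM \cite{Eck,FPST,BCLN}. This takes $N+\operatorname{rank}(W-M)$ numbers, which is generically $2N$.

We answer the question for every pair $(M,W)$, allowing arbitrary matrix coefficients and any state dimension. The minimum depends only on the inertia of $W-M$ (Theorem \ref{main}). It equals $N$ exactly when $W-M$ is definite or zero, and in that case we list all convergent methods (Theorem \ref{one}). If one of the inner products may be rescaled at will, definiteness can always be arranged. Our main concern is a prescribed pair with indefinite difference, such as a matrix and its own diagonal. One might expect each eigendirection of the wrong sign to cost one extra number. It turns out to cost half a number. We know of no earlier lower bound for nonproportional inner products, and of no earlier method with this property.

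The paper is arranged as follows. Section \ref{s2} defines the class of methods and states the main theorem. Section \ref{s3} derives necessary conditions for convergence. Section \ref{s4} treats methods with memory $N$ and proves the lower bound. Section \ref{s5} constructs methods that attain it. Section \ref{s6} returns to the hADMM and to problem \eqref{P}, and Section \ref{s7} concludes.

\section{Heterogeneous splitting methods}\label{s2}

Let $M,W\in\R^{N\times N}$ be symmetric positive definite, and let $n_+$, $n_-$, $n_0$ be the numbers of positive, negative and zero eigenvalues of $W-M$. Until Section \ref{s6}, $f$ and $g$ are arbitrary proper closed convex functions on $\R^N$. A \emph{KKT pair} is a pair $(x,\pi)$ with $\pi\in\partial f(x)$ and $-\pi\in\partial g(x)$. We call $(f,g)$ \emph{solvable} if it has a KKT pair, and \emph{normalized} if $f,g\ge0$ and $f(0)=g(0)=0$.

\begin{definition}
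An \emph{$(M,W)$-splitting with memory $d$} is an iteration $s\mapsto s^+$ on $\R^d$ of the form
\begin{equation}\label{split}
u=(M+\partial f)^{-1}(B_1s),\quad z=(W+\partial g)^{-1}(B_2s+B_3u),\quad s^+=T_0s+T_1u+T_2z.
\end{equation}
The matrices $B_i,T_i$ may depend on $M,W$ but not on $f,g$. The splitting is \emph{unconditionally convergent} if there is a map $\ell$ such that, for every solvable $(f,g)$ and every $s^0$, the sequence $(s^k,u^k,z^k)$ converges and $\ell$ sends its limit to a minimizer of $f+g$. The least memory of such a splitting is denoted by $d(M,W)$.
\end{definition}

This is the model of \cite{Ryu} with matrices in place of scalars.

\begin{theorem}\label{main}
For all $N\ge1$ and all $M,W$,
\begin{equation}\label{formula}
d(M,W)=N+\min\left\{n_++n_-,\ \left\lceil\frac{N-\max\{n_+,n_-\}}2\right\rceil\right\}.
\end{equation}
\end{theorem}

The formula is symmetric in $M$ and $W$, so the order of the two subproblems does not matter.

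\begin{corollary}
We always have $d(M,W)\le\lceil7N/5\rceil$, with equality if $n_+=n_-=N/5$. If $W-M$ is nonsingular, then $d(M,W)\le\lceil5N/4\rceil$, with equality if $n_+=n_-$.
\end{corollary}
\begin{proof}
Use the first term of the minimum if $\max\{n_+,n_-\}\le N/5$, and the second otherwise. In the nonsingular case $\max\{n_+,n_-\}\ge N/2$. The equalities follow by substitution.
\end{proof}

For an arbitrary triple $(s,u,z)\in\R^{d+2N}$ we define the linear expressions
\begin{gather*}
p=B_1s-Mu,\qquad q=B_2s+B_3u-Wz,\qquad r=u-z,\\
\Delta=T_0s+T_1u+T_2z-s,\qquad w=(u,p),\qquad e=(p+q,r).
\end{gather*}
We call the triple a \emph{step} for $(f,g)$ if $p\in\partial f(u)$ and $q\in\partial g(z)$. Each $s$ belongs to exactly one step, which depends continuously on $s$, and then $s^+=s+\Delta$. If a step has $e=0$, then $w$ is a KKT pair.

A linear change of the variable $x$ transforms $M$ and $W$ by a common congruence and preserves both sides of \eqref{formula}. When convenient, we therefore assume
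\begin{equation}\label{diag}
M=I,\qquad W=\diag(\omega_1,\dots,\omega_N),\qquad \omega_1\ge\dots\ge\omega_N>0.
\end{equation}
In these coordinates we use the convex function
\[
\varphi(\xi)=\max_x\big\{\ip\xi x-f(x)-\tfrac12\|x\|^2\big\}.
\]
Its gradient $u=(I+\partial f)^{-1}\xi$ is nonexpansive in $\xi$, and so is $p=\xi-u$. Moreover $\varphi(\xi)=\frac12\|u\|^2+\ip pu-f(u)$. For normalized pairs it follows that
\begin{equation}\label{phi}
\tfrac12\|u\|^2\le\varphi(\xi)\le\tfrac12\|\xi\|^2 .
\end{equation}

All our convergence proofs use the following criterion.

\begin{lemma}\label{crit}
A splitting is unconditionally convergent, with $\ell=u$, if
\begin{itemize}
\item[(a)] all triples with $\Delta=0$ have $e=0$, and every $w\in\R^{2N}$ occurs among them;
\item[(b)] there is a constant $C$ such that, for all normalized pairs and all $s^0$,
\[
\sup_k\|s^k\|^2+\sum_k\|s^{k+1}-s^k\|^2\le C\|s^0\|^2 .
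\]
\end{itemize}
\end{lemma}
\begin{proof}
By (a), a solvable pair has a fixed point, and every fixed point $s^*$ yields a KKT pair $(x,\pi)$. By linearity, $s^k-s^*$ is a trajectory for the normalized pair
\[
f(x+\cdot)-f(x)-\ip\pi\cdot,\qquad g(x+\cdot)-g(x)+\ip\pi\cdot .
\]
By (b), $s^k$ is bounded and $s^{k+1}-s^k\to0$, so some subsequence $s^{k_i}$ tends to a fixed point $\hat s$. Applying (b) with $s^*=\hat s$ and initial point $s^{k_i}$ gives $\sup_{k\ge k_i}\|s^k-\hat s\|^2\le C\|s^{k_i}-\hat s\|^2\to0$.
\end{proof}

\section{Necessary conditions for unconditional convergence}\label{s3}

Throughout this section, the splitting \eqref{split} is unconditionally convergent.

\subsection{A normal form}

The first lemma follows the fixed-point argument of \cite{Ryu}.

\begin{lemma}\label{fix}
Every triple with $\Delta=0$ has $e=0$. In particular one may take $\ell=u$.
\end{lemma}
\begin{proof}
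The triple is a constant trajectory of each pair for which it is a step. The pairs $(\delta_{\{u\}},\ip q\cdot)$ and $(\ip p\cdot,\delta_{\{z\}})$ show that $u=\ell(s,u,z)=z$. The pair $(\ip p\cdot+\frac12\|\cdot-u\|^2,\ip q\cdot)$ has the unique minimizer $u-p-q$, so $p+q=0$.
\end{proof}

By Lemma \ref{fix}, the triples with $\Delta=0$ and $w=0$ are the triples $(s,0,0)$ with
\[
s\in H:=\ker(T_0-I)\cap\ker B_1\cap\ker B_2 .
\]
The iteration descends to $\R^d/H$ with the same $u^k,z^k$, and remains unconditionally convergent. A splitting of least memory thus has $H=\{0\}$, which we assume for the rest of the section. Then the linear map $(s,u,z)\mapsto(\Delta,w)$ of $\R^{d+2N}$ into itself is injective, hence bijective. We use $(\Delta,w)$ as coordinates for triples. By Lemma \ref{fix}, there are matrices $S,R,\Gamma$ with
\begin{equation}\label{normal}
s=Sw+R\Delta,\qquad e=-\Gamma\Delta .
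\end{equation}
The central object is
\[
G=\Gamma S=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},\qquad G_{ij}\in\R^{N\times N}.
\]
It relates the residual $e$ to the increment of $w$ when the iterates move slowly. The two inner products enter through the kernels of its factors.

\begin{lemma}\label{ker}
There are subspaces $X,X'\subseteq\R^N$, each of dimension at least $2N-d$, with
\[
\ker S=\{(x,-Mx):x\in X\},\qquad \ker\Gamma^T=\{(x,-Wx):x\in X'\}.
\]
In particular $d\ge N$.
\end{lemma}
\begin{proof}
Both $S$ and $\Gamma^T$ map $\R^{2N}$ to $\R^d$, which gives the dimensions. If $Sw=0$, the triple with coordinates $(0,w)$ has $s=0$, so $p=-Mu$. If $\Gamma^T(x,\pi)=0$, then $\ip x{p+q}+\ip\pi r=0$ for all triples. The triples $(0,0,z)$ give $\pi=-Wx$.
\end{proof}

\subsection{The structure of the matrix $G$}

We test the splitting on small perturbations of problems that have a whole subspace of KKT pairs. Let $V_1\perp V_2$ be subspaces of $\R^N$, not both zero. Put $\Lambda=V_1\times V_2$, let $\Pi$ be the orthogonal projection onto $\Lambda$, and let $G_\Lambda=\Pi G|_\Lambda$.

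\begin{lemma}\label{test}
The operator $G_\Lambda$ is invertible. For every operator on $\Lambda$ of the form
\[
Z=\begin{pmatrix}Z_1&E^T\\-E&Z_2\end{pmatrix},\qquad Z_i=Z_i^T\succeq0,
\]
the polynomial $\det(\mu G_\Lambda+Z)$ has no zero with $\operatorname{Re}\mu>0$.
\end{lemma}
\begin{proof}
Let $V_3=(V_1+V_2)^\perp$, and let subscripts denote components in $V_1,V_2,V_3$. For $\epsilon\ge0$ define
\[
g_\epsilon(z)=\tfrac\epsilon2\ip{z_1}{Z_1z_1}+\sup_{v\in V_2}\big\{\ip v{z_2-\epsilon Ez_1}-\tfrac\epsilon2\ip v{Z_2v}\big\}+\tfrac12\|z_3\|^2,
\]
and let $f=g_0$. The relation $q\in\partial g_\epsilon(z)$ means $(q_1,-z_2)=\epsilon Z(z_1,-q_2)$ and $q_3=z_3$. The relation $p\in\partial f(u)$ means $p_1=0$, $u_2=0$ and $p_3=u_3$. Put $Je=(r_1,(p+q)_2)$ and $J'e=(p+q+r)_3$. A triple is then a step for $(f,g_\epsilon)$ if and only if
\begin{equation}\label{steps}
w=w_\Lambda+(u_3,u_3)\ \text{ with }w_\Lambda\in\Lambda,\qquad \Pi e=\epsilon Z(w_\Lambda-Je),\qquad 2u_3=J'e .
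\end{equation}
The map $s\mapsto s^+$ is a matrix $\mathcal T_\epsilon$. Its powers converge, because the pair is normalized. The only step with $s=0$ is the zero triple.

Suppose that $G_\Lambda w_0=0$ with $0\ne w_0\in\Lambda$, and take $\epsilon=0$. The triple with coordinates $(0,w_0)$ satisfies \eqref{steps}, so $s_0=Sw_0$ is a nonzero fixed point. Now take $\Delta=s_0$, which gives $e=-Gw_0$ and $\Pi e=0$, and take $w=\frac12(J'e,J'e)$. This triple also satisfies \eqref{steps}. Its state obeys $\mathcal T_0^ks=s+ks_0$, a contradiction. Thus $G_\Lambda$ is invertible.

Next we complexify. For $\mu$ in a bounded subset of $\mathbb C$ and small $\epsilon>0$, consider triples with
\[
w=w_\Lambda+(u_3,u_3),\qquad \Delta=\epsilon\mu(I-\epsilon\mu R)^{-1}Sw .
\]
By \eqref{normal}, they satisfy $\Delta=\epsilon\mu s$ and $e=-(\epsilon\mu G+O(\epsilon^2))w$. The remaining conditions in \eqref{steps} read
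\[
Z(w_\Lambda-Je)-\epsilon^{-1}\Pi e=0,\qquad 2u_3-J'e=0 .
\]
This is a square linear system for $(w_\Lambda,u_3)$. Its matrix is holomorphic in $\mu$, and as $\epsilon\to0$ it converges locally uniformly to
\[
\begin{pmatrix}\mu G_\Lambda+Z&*\\0&2I\end{pmatrix}.
\]
The determinant of the limit is a nonzero polynomial. If it had a zero in the open right half-plane, Hurwitz's theorem would give, for small $\epsilon$, a nonzero solution with $\operatorname{Re}\mu>0$. Then $1+\epsilon\mu$ would be an eigenvalue of $\mathcal T_\epsilon$ of modulus greater than one, which is impossible.
\end{proof}

Block diagonal congruences preserve the class of matrices $Z$. In Lemma \ref{test} we may therefore replace $G_\Lambda$ by the matrix of the bilinear form $G$ in any bases of $V_1$ and $V_2$.

\begin{proposition}\label{struct}
The matrix $G$ has the following properties.
\begin{itemize}
\item[(i)] $x^TG_{11}x>0$ and $x^TG_{22}x>0$ for all $x\ne0$.
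\item[(ii)] $G_{12}-G_{21}^T=cI$ for some $c\in\R$.
\item[(iii)] If $N\ge3$, then $G_{11}$ and $G_{22}$ are symmetric.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Apply Lemma \ref{test} with $\dim\Lambda=1$ and $Z=1$.

(ii) This is trivial for $N=1$. Otherwise let $V_1=\R x$ and $V_2=\R\pi$ with nonzero $x\perp\pi$, and let $Z=\pm\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then
\[
\det(\mu G_\Lambda+Z)=\mu^2\det G_\Lambda\pm\mu\,x^T(G_{12}-G_{21}^T)\pi+1 .
\]
The sum of the roots is nonpositive for both signs, so $x^T(G_{12}-G_{21}^T)\pi=0$. Hence every $\pi\neq0$ is an eigenvector of $G_{12}-G_{21}^T$, which proves (ii). Since there is no positive root, we also obtain $\det G_\Lambda>0$.

(iii) Let $V_1$ be any plane and $V_2=\R\pi$, where $\pi\perp V_1$ and $\pi^TG_{22}\pi=1$. Choose a basis $x_1,x_2$ of $V_1$ that is orthonormal for the symmetric part of $G_{11}$ and has $x_1^TG_{12}\pi=0$. By (ii), $G_\Lambda$ has the form below, and we choose $Z$ as shown:
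\[
G_\Lambda=\begin{pmatrix}1&\kappa&0\\-\kappa&1&t\\0&t&1\end{pmatrix},\qquad
Z=\begin{pmatrix}1&0&0\\0&0&1\\0&-1&0\end{pmatrix}.
\]
The last observation in the proof of (ii) gives $\rho:=1-t^2>0$. We compute
\[
\det(\mu G_\Lambda+Z)=(\rho+\kappa^2)\mu^3+\rho\mu^2+\mu+1 .
\]
A real cubic $\sum a_i\mu^i$ with $a_3>0$ and no root in the open right half-plane is a product of a linear and a quadratic factor with nonnegative coefficients. It therefore satisfies $a_2a_1\ge a_3a_0$, which here forces $\kappa=0$. Thus $G_{11}$ is symmetric on every plane. Exchanging the roles of $V_1$ and $V_2$ gives the claim for $G_{22}$.
\end{proof}

One scalar $c$ has to serve all directions at once. The alternatives $c=0$ and $c\ne0$ will produce the two terms of the minimum in \eqref{formula}.

\section{Methods with memory $N$ and the lower bound}\label{s4}

\subsection{Classification of the methods with memory $N$}

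\begin{algorithm}[H]
\caption{Heterogeneous splitting with memory $N$}\label{alg1}
\textbf{Input}: $\xi\in\R^N$ and a matrix $\Theta\in\R^{N\times N}$.\\
\textbf{Step 1} Compute $u=(M+\partial f)^{-1}\xi$.\\
\textbf{Step 2} Compute $z=(W+\partial g)^{-1}\big((M+W)u-\xi\big)$.\\
\textbf{Step 3} Replace $\xi$ by $\xi^+=\xi-\Theta(u-z)$ and return to Step 1.
\end{algorithm}

\begin{theorem}\label{one}
An $(M,W)$-splitting with memory $N$ is unconditionally convergent if and only if, after an invertible linear change of the state, it is Algorithm \ref{alg1} with
\begin{equation}\label{cond}
\Theta=\Theta^T\succ0,\qquad \Theta\prec2M,\qquad\Theta\prec2W,\qquad W-M=c\,\Theta\ \text{ for some }c\in\R .
\end{equation}
Such a method exists if and only if $W-M$ is definite or zero.
\end{theorem}
\begin{proof}
\emph{Necessity.} By Lemma \ref{ker}, memory $N$ is the least possible. Hence $H=\{0\}$ and $X=X'=\R^N$. Since $B_1s=Mu+p$ takes all values, $B_1$ is invertible. We take $\xi=B_1s$ as the state, so that $S=(M\ \ I)$. The equality $X'=\R^N$ says that $p+q=Wr$ for all triples, which is Step 2. By \eqref{normal}, $r=-Y\Delta$ for a square matrix $Y$, and $Y$ is invertible because $r$ takes all values. This is Step 3 with $\Theta=Y^{-1}$. Moreover
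\[
G_{12}=WY,\qquad G_{21}=YM,\qquad G_{22}=Y .
\]
A change of variables transforms $M,W,\Theta$ by a common congruence, so we may assume \eqref{diag}. Proposition \ref{struct}(i) and (ii) give
\[
Y_{ii}>0,\qquad(\omega_i-1)Y_{ii}=c,\qquad \omega_iY_{ij}=Y_{ji}\quad(i\ne j).
\]
If $c=0$, then $W=I$ and $Y$ is symmetric. If $c\ne0$, all $\omega_i$ lie strictly on one side of $1$, and $Y_{ij}=\omega_i\omega_jY_{ij}$ shows that $Y$ is diagonal. In both cases $\Theta=\Theta^T\succ0$ and $W-M=c\Theta$. Finally, the pairs $(0,\delta_{\{0\}})$ and $(\delta_{\{0\}},0)$ have the iteration matrices $I-\Theta M^{-1}$ and $I-\Theta W^{-1}$. Their powers converge only if $\Theta\prec2M$ and $\Theta\prec2W$.

\emph{Sufficiency.} Condition (a) of Lemma \ref{crit} holds because $p+q=Wr$ and $\xi=Mu+p$. For (b), take a normalized pair and coordinates in which $M=I$ and $\Theta=\diag(\theta_i)$, so that $\omega_i=1+c\theta_i$. Define
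\begin{equation}\label{Psi1}
\Psi(\xi)=\tfrac12\|\xi\|^2_{\Theta^{-1}}+c\,\varphi(\xi).
\end{equation}
By \eqref{phi} and $\theta_i^{-1}+c=\omega_i/\theta_i>0$, the function $\Psi$ lies between two positive multiples of $\|\xi\|^2$. We have $\Theta\nabla\Psi(\xi)=p+Wu$, and $p+q=Wr$ gives
\[
\ip{p+Wu}r=\ip pu+\ip qz+\|r\|_W^2 .
\]
Since $\varphi$ is convex with a nonexpansive gradient, the first-order Taylor remainder of $\Psi$ along $-\Theta r$ is at most $\frac12\|r\|_\Theta^2+\frac12\max\{c,0\}\|\Theta r\|^2$. Therefore
\begin{equation}\label{descent}
\Psi(\xi^+)\le\Psi(\xi)-\ip pu-\ip qz-\sum_i\Big(\omega_i-\frac{\theta_i}2\max\{1,\omega_i\}\Big)r_i^2 .
\end{equation}
Both inner products are nonnegative, and the coefficients in the sum are positive by \eqref{cond}. This proves (b). The last assertion of the theorem is immediate from \eqref{cond}.
\end{proof}

\begin{remark}
For $M=I/t_1$, $W=I/t_2$ and $\Theta=\theta M$, condition \eqref{cond} becomes $0<\theta<\min\{2,2t_1/t_2\}$, the range found in \cite[Theorem 3.3]{NAG}. The last two test pairs come from that paper, as does the idea of weighting a function value by the mismatch of the step sizes, which we use in \eqref{Psi1}.
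\end{remark}

\subsection{Proof of the lower bound in Theorem \ref{main}}

For $N\le2$, the right-hand side of \eqref{formula} equals $N$ if $W-M$ is definite or zero, and $N+1$ otherwise. The bound then follows from Lemma \ref{ker} and Theorem \ref{one}.

Let $N\ge3$. Take an unconditionally convergent splitting of least memory $d$, and put $k=\dim X$ and $k'=\dim X'$. Let $c$ be as in Proposition \ref{struct}.

If $c=0$, then $G$ is symmetric, so $\ker G$ contains both $\ker S$ and $\ker\Gamma^T$. By Lemma \ref{ker}, these two spaces meet in dimension at most $n_0$. Sylvester's rank inequality for $G=\Gamma S$ gives
\[
(2N-k)+(2N-k')-d\le\operatorname{rank}G\le2N-(k+k'-n_0).
\]
Hence $d\ge2N-n_0=N+n_++n_-$.

If $c\ne0$, let $x\in X\cap X'$. Then $G(x,-Mx)=0$ and $G^T(x,-Wx)=0$. The second block rows read $G_{21}x=G_{22}Mx$ and $G_{12}^Tx=G_{22}Wx$. Subtracting them gives $cx=G_{22}(W-M)x$, and so
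\[
x^T(W-M)x=c\,x^TG_{22}^{-1}x .
\]
Since $G_{22}\succ0$, the matrix $W-M$ is definite on $X\cap X'$. Consequently
\[
\max\{n_+,n_-\}\ge k+k'-N\ge3N-2d,
\]
that is, $d\ge N+\frac12(N-\max\{n_+,n_-\})$. \qed

\section{Methods with minimal memory}\label{s5}

In this section we assume \eqref{diag}.

\subsection{A method with memory $N+n_++n_-$}\label{s51}

The first term in \eqref{formula} is attained by the proximal ADMM \cite{Eck,FPST}, written with a reduced state as in \cite{BCLN}. We include the short proof. Put $Q=\diag(\min\{1,\omega_i\})$, $D_1=(I-Q)^{1/2}$ and $D_2=(W-Q)^{1/2}$. For $s=(\zeta,\eta_1,\eta_2)\in\R^N\times\operatorname{ran}D_1\times\operatorname{ran}D_2$ let
\begin{gather*}
u=(I+\partial f)^{-1}(Q\zeta+D_1\eta_1),\qquad z=(W+\partial g)^{-1}(Q(2u-\zeta)+D_2\eta_2),\\
s^+=(\zeta-u+z,\ D_1u,\ D_2z).
\end{gather*}
Then $p=Q(\zeta^+-z)+D_1(\eta_1-\eta_1^+)$ and $q=Q(u-\zeta^+)+D_2(\eta_2-\eta_2^+)$, which gives condition (a) of Lemma \ref{crit}. In the inner product $\diag(Q,I,I)$, a normalized pair satisfies
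\[
\ip{s^+}{s-s^+}=\ip pu+\ip qz\ge0 .
\]
Thus $\|s^+\|^2+\|s^+-s\|^2\le\|s\|^2$ in the associated norm, which gives (b).

\subsection{A method that pairs eigendirections}

Assume $1\le n_+<N$ and put $m=\lceil(N-n_+)/2\rceil$. Split the coordinates into three consecutive blocks, numbered $0,1,2$, of sizes $N-2m$, $m$, $m$. Block $0$ may be empty. Subscripts on vectors now refer to these blocks. Since $0\le N-2m\le n_+$ and $m\le N-n_+$,
\[
W=\diag(W_0,W_1,W_2),\qquad W_0\succ I,\qquad \underline\omega I\preceq W_2\preceq I,\qquad\underline\omega:=\omega_N .
\]
For parameters $\nu,\vartheta,\epsilon\in(0,1]$ put
\[
D=(I-W_2+\nu I)^{1/2},\qquad\gamma=\vartheta\epsilon^2 .
\]
The method below stores an estimate $\eta\in\R^m$ of $u_2$. The error of this estimate is amplified and inserted into block $1$ of the second subproblem. In this way $m$ extra numbers act on $2m$ directions.

\begin{algorithm}[H]
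\caption{Heterogeneous splitting with memory $N+m$}\label{alg2}
\textbf{Input}: $s=(\xi_0,\xi_1,\zeta,\eta)\in\R^{N-2m}\times\R^m\times\R^m\times\R^m$.\\
\textbf{Step 1} With $\xi_2=\zeta+(I-W_2)\eta$ and $\xi=(\xi_0,\xi_1,\xi_2)$, compute $u=(I+\partial f)^{-1}\xi$.\\
\textbf{Step 2} With $t=\epsilon^{-1}(I+W_1)D(\eta-u_2)$, compute
\[
z=(W+\partial g)^{-1}\big((I+W)u-\xi+(0,t,0)\big).
\]
\textbf{Step 3} With $r=u-z$ and $v=\epsilon^{-1}\big(t+(W_1-I)r_1\big)$, set
\begin{align*}
\xi_0^+&=\xi_0-\gamma(W_0-I)r_0,&\xi_1^+&=\xi_1-\gamma\epsilon v,\\
\zeta^+&=\zeta-\gamma\epsilon D(2v-r_1),&\eta^+&=\eta+\gamma\big(r_2-D^{-1}(v-r_1)\big).
\end{align*}
\textbf{Step 4} Replace $s$ by $s^+$ and return to Step 1.
\end{algorithm}

This is an $(I,W)$-splitting with memory $N+m$. From now on let $Q=\diag(W_0,I,W_2)$. Steps 1--3 give
\begin{equation}\label{key}
p+q=Wr+(0,t,0)=Qr+(0,\epsilon v,0).
\end{equation}
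The increment $\Delta$ vanishes if and only if $r=0$ and $v=0$, and then $e=0$ by \eqref{key}. Any $w=(x,\pi)$ occurs, with $u=z=x$, $\xi=x+\pi$ and $\eta=x_2$. So condition (a) of Lemma \ref{crit} holds.

\subsection{Convergence results for Algorithm \ref{alg2}}

We verify condition (b) by separating a fast variable from slow ones, a standard technique for singularly perturbed systems \cite{Khalil}. The pair $(f,g)$ is normalized. The letter $C$ and the $O$-symbols denote constants that depend only on $W$.

The fast variable is $\hat\eta=D\eta$, and the slow variable is $\bar s=(\xi_0,\xi_1,\zeta)$. Let $\hat D=(I-W_2)D^{-1}$, so that $\xi_2=\zeta+\hat D\hat\eta$. These diagonal matrices satisfy
\begin{equation}\label{Dest}
\|D\|^2\le2,\qquad\|\hat D\|^2\le1-\underline\omega,\qquad\|D-\hat D\|=\|\nu D^{-1}\|\le\sqrt\nu .
\end{equation}
Define
\[
\Phi(\hat\eta,\bar s)=\epsilon^2v,\qquad F_{\bar s}(\hat\eta)=\tfrac12\|\hat\eta\|^2-\varphi(\xi_0,\xi_1,\zeta+\hat D\hat\eta).
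\]
By \eqref{Dest}, $F_{\bar s}$ is $\underline\omega$-strongly convex, and its gradient $\hat\eta-\hat Du_2$ is nonexpansive.

\begin{lemma}\label{mono}
The map $\Phi$ is Lipschitz with a constant $L\ge1$ that depends only on $W$. Fix $\bar s$, and let $[\,\cdot\,]$ denote the difference of the values of a quantity at two points $\hat\eta$. If $\nu$ and $\epsilon$ are below thresholds that depend only on $W$, then
\begin{equation}\label{monoineq}
\ip{[\Phi]}{[\nabla F_{\bar s}]}\ge\kappa\|[\hat\eta]\|^2,\qquad\kappa:=\underline\omega^2/2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{Dest}, the quantities $\xi$, $u$, $p$ and $\epsilon t=(I+W_1)(\hat\eta-Du_2)$ are $C$-Lipschitz in $(\hat\eta,\bar s)$, uniformly in $\nu,\epsilon\in(0,1]$. By Step 2 the same holds for $\epsilon z$ and $\epsilon q$, and hence for $\Phi=\epsilon t+\epsilon(W_1-I)r_1$.

Put $\rho=\|[\hat\eta]\|$, $\tilde z=\epsilon[z]$, $\tilde q=\epsilon[q]$ and $\psi=[\hat\eta]-D[u_2]$. The last three are $O(\rho)$. Multiplying \eqref{key} by $\epsilon$ and taking differences, we get
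\begin{gather*}
W_j\tilde z_j+\tilde q_j=O(\epsilon\rho)\qquad(j=0,2),\\
\psi=(I+W_1)^{-1}(W_1\tilde z_1+\tilde q_1)+O(\epsilon\rho),\qquad[\Phi]=\tilde z_1+\tilde q_1+O(\epsilon\rho).
\end{gather*}
The first line gives $\ip{\tilde z_j}{\tilde q_j}\le C\epsilon\rho^2$ for $j=0,2$. Monotonicity of $\partial g$ gives $\ip{\tilde z}{\tilde q}\ge0$. Hence $\ip{\tilde z_1}{\tilde q_1}\ge-C\epsilon\rho^2$. For real $x,y$ and $\omega>0$, convexity of the square yields
\[
(x+y)\frac{\omega x+y}{1+\omega}=xy+\frac{\omega x^2+y^2}{1+\omega}\ge xy+\Big(\frac{\omega x+y}{1+\omega}\Big)^2 .
\]
Summing this over the coordinates of block $1$, we find $\ip{[\Phi]}\psi\ge\|\psi\|^2-C\epsilon\rho^2$. Finally, $\|\psi-[\nabla F_{\bar s}]\|\le\sqrt\nu\rho$ by \eqref{Dest}, and $\|[\nabla F_{\bar s}]\|\ge\underline\omega\rho$. Therefore
\[
\ip{[\Phi]}{[\nabla F_{\bar s}]}\ge(\underline\omega^2-C\sqrt\nu-C\epsilon)\rho^2 .\qedhere
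\]
\end{proof}

We now fix such a $\nu$ and put $\vartheta=\kappa/L^2$. Both depend only on $W$, so later constants may depend on them. The next lemma shows that $v$ is controlled by $r$ along a trajectory, in spite of the factors $\epsilon^{-1}$ in its definition.

\begin{lemma}\label{track}
For all sufficiently small $\epsilon$ and all $l\ge0$,
\begin{equation}\label{vest}
\sum_{k\le l}\|v^k\|^2\le C\epsilon^{-4}\|s^0\|^2+C\sum_{k<l}\|r^k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{monoineq}, the continuous map $\Phi(\cdot,\bar s)\circ(\nabla F_{\bar s})^{-1}$ is strongly monotone, hence bijective. So $\Phi(\cdot,\bar s)$ has a unique zero $\hat\eta^*(\bar s)$. Inequality \eqref{monoineq} also gives $\|[\Phi]\|\ge\kappa\|[\hat\eta]\|$, so $\hat\eta^*$ is $(L/\kappa)$-Lipschitz. By normalization, $\hat\eta^*(0)=0$.

First freeze $\bar s$ and consider $\mathcal M_{\bar s}(\hat\eta)=\hat\eta-\vartheta\Phi(\hat\eta,\bar s)$. The Bregman distance
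\[
V(\hat\eta)=F_{\bar s}(\hat\eta)-F_{\bar s}(\hat\eta^*)-\ip{\nabla F_{\bar s}(\hat\eta^*)}{\hat\eta-\hat\eta^*}
\]
lies between $\frac{\underline\omega}2\|\hat\eta-\hat\eta^*\|^2$ and $\frac12\|\hat\eta-\hat\eta^*\|^2$, and its gradient is nonexpansive. Lemma \ref{mono} gives
\[
V(\mathcal M_{\bar s}\hat\eta)\le V(\hat\eta)-\big(\vartheta\kappa-\tfrac12\vartheta^2L^2\big)\|\hat\eta-\hat\eta^*\|^2\le(1-\vartheta\kappa)V(\hat\eta).
\]
Hence there is an integer $j\ge1$, depending only on $W$, such that $\mathcal M_{\bar s}^j$ at least halves the distance to $\hat\eta^*(\bar s)$.

The actual iteration is
\[
\hat\eta^{k+1}=\mathcal M_{\bar s^k}(\hat\eta^k)+\gamma(r_1^k+Dr_2^k).
\]
Put $\rho_k=\gamma(\|r^k\|+\epsilon\|v^k\|)$. The last term above and $\bar s^{k+1}-\bar s^k$ are both $O(\rho_k)$. Since $\mathcal M$ is Lipschitz in both variables and $\hat\eta^*$ is Lipschitz, induction on $i\le j$ gives
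\[
\|\hat\eta^{k+i}-\mathcal M^i_{\bar s^k}\hat\eta^k\|+\|\hat\eta^*(\bar s^{k+i})-\hat\eta^*(\bar s^k)\|\le C(\rho_k+\dots+\rho_{k+i-1}).
\]
For $E_k=\|\hat\eta^k-\hat\eta^*(\bar s^k)\|$ we deduce
\begin{align*}
E_i^2&\le C(E_0^2+\rho_0^2+\dots+\rho_{i-1}^2)\qquad(i<j),\\
E_{k+j}^2&\le\tfrac12E_k^2+C(\rho_k^2+\dots+\rho_{k+j-1}^2).
\end{align*}
Summation yields $\sum_{k\le l}E_k^2\le CE_0^2+C\sum_{k<l}\rho_k^2$. Now $\|v^k\|\le L\epsilon^{-2}E_k$, $E_0\le C\|s^0\|$ and $\gamma\le\epsilon^2$. Thus
\[
\sum_{k\le l}\|v^k\|^2\le C\epsilon^{-4}\|s^0\|^2+C\sum_{k<l}\big(\|r^k\|^2+\epsilon^2\|v^k\|^2\big).
\]
For small $\epsilon$, the terms $\epsilon^2\|v^k\|^2$ are absorbed by the left-hand side.
\end{proof}

To control $r$, we use the positive definite matrix $P=\left(\begin{smallmatrix}I&D\\D&2D^2\end{smallmatrix}\right)$ and the energy
\[
\mathcal E(s)=\tfrac12\|\xi_0\|^2_{(W_0-I)^{-1}}+\tfrac1{2\epsilon}\|(\xi_1,\zeta)\|^2_{P^{-1}}+\varphi(\xi)-\ip\eta\zeta-\tfrac12\|\eta\|^2_{I-W_2}.
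\]

\begin{lemma}\label{energy}
For all sufficiently small $\epsilon$,
\begin{gather}
\mathcal E(s^+)\le\mathcal E(s)-\gamma\underline\omega\|r\|^2+C\gamma\epsilon(\|r\|^2+\|v\|^2),\label{E1}\\
C^{-1}\|s\|^2-C\epsilon^4\|v\|^2\le\mathcal E(s)\le C\epsilon^{-1}\|s\|^2.\label{E2}
\end{gather}
\end{lemma}
\begin{proof}
The definitions of $t$ and $v$ give
\begin{equation}\label{gap}
\|\eta-u_2\|\le C\epsilon(\|r\|+\epsilon\|v\|).
\end{equation}
Let a dot denote an increment divided by $\gamma$. Step 3 can be written as
\[
\dot\xi_0=-(W_0-I)r_0,\qquad\dot\xi_1=-\epsilon v,\qquad(\dot\xi_1,\dot\zeta)=-\epsilon P(r_1,\ r_2-\dot\eta).
\]
Also $\dot\xi_2=\dot\zeta+(I-W_2)\dot\eta$ and $\zeta=p_2+W_2u_2-(I-W_2)(\eta-u_2)$. Hence
\begin{align*}
\ip{\nabla\mathcal E(s)}{\dot s}
&=-\ip{\xi_0}{r_0}-\ip{\xi_1}{r_1}-\ip\zeta{r_2-\dot\eta}+\ip u{\dot\xi}-\ip{\dot\eta}\zeta-\ip\eta{\dot\xi_2}\\
&=-\ip{p+Qu}r-\epsilon\ip{u_1}v+\ip{\eta-u_2}{(I-W_2)r_2-\dot\xi_2}.
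\end{align*}
On the other hand, normalization and \eqref{key} give
\[
0\le\ip pu+\ip qz=\ip pr+\ip{p+q}{u-r}=\ip{p+Qu}r+\epsilon\ip{u_1}v-\|r\|_Q^2-\epsilon\ip v{r_1}.
\]
We have $Q\succeq\underline\omega I$ and $\|\dot s\|\le C(\|r\|+\|v\|)$. Together with \eqref{gap}, this yields
\[
\ip{\nabla\mathcal E(s)}{\dot s}\le-\underline\omega\|r\|^2+C\epsilon(\|r\|^2+\|v\|^2).
\]
The gradient of $\mathcal E$ is $(C/\epsilon)$-Lipschitz, so the Taylor remainder is at most $C\gamma^2\epsilon^{-1}\|\dot s\|^2\le C\gamma\epsilon\|\dot s\|^2$. This proves \eqref{E1}.

The upper bound in \eqref{E2} follows from \eqref{phi}. For the lower bound, \eqref{phi} and Young's inequality give
\[
\varphi(\xi)-\tfrac12\|\eta\|^2_{I-W_2}-\ip\eta\zeta\ge\tfrac18\underline\omega\|\eta\|^2-C\|\eta-u_2\|^2-C\|\zeta\|^2 .
\]
For small $\epsilon$, the second term of $\mathcal E$ absorbs $C\|\zeta\|^2$. Thus $\mathcal E(s)\ge C^{-1}\|s\|^2-C\|\eta-u_2\|^2$. By \eqref{key},
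\[
z=(Q+\partial g)^{-1}\big(Qu-p+(0,\epsilon v,0)\big),
\]
so $\|r\|\le C(\|s\|+\epsilon\|v\|)$. Then \eqref{gap} gives $\|\eta-u_2\|^2\le C\epsilon^2\|s\|^2+C\epsilon^4\|v\|^2$, and \eqref{E2} follows for small $\epsilon$.
\end{proof}

\begin{theorem}\label{pair}
There are $\nu,\vartheta,\epsilon>0$, depending only on $W$, for which Algorithm \ref{alg2} is unconditionally convergent.
\end{theorem}
\begin{proof}
Sum \eqref{E1} over $k<l$ and use \eqref{E2} at $k=0$ and $k=l$. Estimate all terms in $v$, including $\|v^l\|^2$, by \eqref{vest}. The result is
\[
C^{-1}\|s^l\|^2+(\gamma\underline\omega-C\gamma\epsilon-C\epsilon^4)\sum_{k<l}\|r^k\|^2\le C\epsilon^{-1}\|s^0\|^2 .
\]
Since $\gamma=\vartheta\epsilon^2$, we can fix $\epsilon$ so small that the coefficient of the sum is positive. Then $\sup_l\|s^l\|^2$ and $\sum_k\|r^k\|^2$ are bounded by a multiple of $\|s^0\|^2$. By \eqref{vest} so is $\sum_k\|v^k\|^2$, and hence $\sum_k\|s^{k+1}-s^k\|^2$. Lemma \ref{crit} now applies.
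\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{main}}

Section \ref{s51} gives $d(M,W)\le N+n_++n_-$, which also settles the case $W=M$. If $n_+\ge1$, Theorem \ref{one} (for $n_+=N$) and Theorem \ref{pair} (for $n_+<N$) give $d(M,W)\le N+\lceil(N-n_+)/2\rceil$.

The same bound with $n_-$ in place of $n_+$ follows by duality. Put $\check g=g^*(-\,\cdot)$. Then $(\pi,x)$ is a KKT pair of $(f^*,\check g)$ if and only if $(x,\pi)$ is one of $(f,g)$. Moreau's identities read
\begin{align*}
(M^{-1}+\partial f^*)^{-1}y&=M\big(y-(M+\partial f)^{-1}(My)\big),\\
(W^{-1}+\partial\check g)^{-1}y&=W\big(y+(W+\partial g)^{-1}(-Wy)\big).
\end{align*}
They show that an $(M^{-1},W^{-1})$-splitting applied to $(f^*,\check g)$ is an $(M,W)$-splitting for $(f,g)$ with the same state, in which $u$ and $p$ have changed places. By Lemma \ref{fix}, unconditional convergence is preserved. Thus $d(M,W)\le d(M^{-1},W^{-1})$, and $W^{-1}-M^{-1}$ has $n_-$ positive eigenvalues. This completes the proof of Theorem \ref{main}. \qed

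\section{Consequences for the discretized control problem}\label{s6}

\subsection{The heterogeneous ADMM}

\begin{corollary}\label{div}
Let $M_h$ and $W_h$ be any two nonproportional symmetric positive definite matrices, and let $\sigma,\tau>0$. For all sufficiently small $\alpha\ge0$ there is a solvable pair $(f,g)$, with $f-\frac\alpha4\|\cdot\|^2_{M_h}$ and $g-\frac\alpha4\|\cdot\|^2_{W_h}$ convex, for which \eqref{hADMM} has an exponentially growing trajectory.
\end{corollary}
\begin{proof}
Put $M=\sigma M_h$, $W=\sigma W_h$ and $s=(s_1,s_2)=(z^k,M_h\lambda^k)$. Then \eqref{hADMM} reads
\[
u=(M+\partial f)^{-1}(Ms_1-s_2),\quad z=(W+\partial g)^{-1}(Wu+s_2),\quad s^+=(z,\ s_2+\tau Mr).
\]
We have $r=\tau^{-1}M^{-1}\Delta_2$ and $p+q=-M\Delta_1+(W-M)r$, and $\Delta=0$ implies $s=(u,-p)$. So \eqref{normal} holds without any convergence assumption, and
\[
G=\begin{pmatrix}M&\tau^{-1}(WM^{-1}-I)\\0&\tau^{-1}M^{-1}\end{pmatrix}.
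\]
As $G_{12}$ is not a multiple of $I$, there are $x\perp\pi$ with $x^TG_{12}\pi\ne0$. For $\Lambda=\R x\times\R\pi$ we have $\det G_\Lambda>0$, so one of the two quadratics in the proof of Proposition \ref{struct}(ii) has a root with positive real part. The proof of Lemma \ref{test} then provides a normalized pair whose iteration matrix has an eigenvalue of modulus greater than one. After adding $\frac\alpha4\|\cdot\|_{M_h}^2$ and $\frac\alpha4\|\cdot\|_{W_h}^2$ to the two functions, this matrix depends continuously on $\alpha$, so such an eigenvalue persists for small $\alpha$.
\end{proof}

The restriction on $\sigma$ in \cite{SYWZ} therefore cannot be dropped by an argument that uses only the strong convexity of $f$ and $g$. The corollary does not assert divergence for the particular functions \eqref{fg}.

\subsection{Examples}

Let $\phi_i$ be the nodal basis functions, with the interior nodes as unknowns. We use the bounds $M_h\preceq W_h\preceq(n+2)M_h$ for linear simplicial elements \cite{Wathen}.

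\begin{example}
Extend $x\in\R^N$ by zero to the boundary nodes. Summing over all nodes, we have
\[
x^T(W_h-M_h)x=\frac12\sum_{i,j}(x_i-x_j)^2\int\phi_i\phi_j ,
\]
so $W_h\succ M_h$. Thus the two subproblem solvers of \eqref{hADMM} admit an unconditionally convergent method with memory $N$. By Theorem \ref{one}, it is unique up to the scalar $\theta$ in $\Theta=\theta\sigma(W_h-M_h)$. Every $0<\theta<2/(n+1)$ is admissible on every mesh.
\end{example}

\begin{example}
Let $M$ be nondiagonal and let $W$ be its diagonal part. For $M=M_h$ this is $W=\frac2{n+2}W_h$. The matrix $W-M$ is nonzero with trace zero, so it is indefinite and memory $N$ never suffices. Suppose that $N$ is even and $M$ is irreducible and tridiagonal, as for linear elements on an interval. Then the eigenvalues of $W-M$ are simple and symmetric about zero, so $n_+=n_-=N/2$ and $d(M,W)=\lceil5N/4\rceil$. The proximal ADMM of Section \ref{s51} needs memory $2N$ here.
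\end{example}

\subsection{A mesh-independent convergence rate}

For the functions \eqref{fg}, apply Algorithm \ref{alg1} with
\begin{equation}\label{choice}
M=\sigma M_h,\qquad W=2\sigma W_h,\qquad\Theta=\frac\sigma{n+2}(2W_h-M_h).
\end{equation}
Step 1 has the same system matrix as the $u$-subproblem of \eqref{hADMM}. Step 2 is a soft thresholding followed by projection onto $[a,b]^N$, and Step 3 is a sparse matrix--vector product. If $\lambda_1$ is the least Dirichlet eigenvalue of $A$, then $K_h\succeq\lambda_1M_h$. The Hessian of $f$ therefore lies between $\mu_fM_h$ and $L_fM_h$, where $\mu_f=\alpha/2$ and $L_f=\alpha/2+\lambda_1^{-2}$.

\begin{corollary}
Let $u^*$ be the discrete optimal control, $\xi^*=\sigma M_hu^*+\nabla f(u^*)$ and $\chi=2+\sigma/\mu_f+L_f/\sigma$. For every mesh and every $\sigma>0$, Algorithm \ref{alg1} with \eqref{choice} satisfies
\[
\|u^k-u^*\|_{M_h}^2\le\frac{4n+6}{\sigma^2}\Big(1-\frac1{(n+2)\chi}\Big)^k\|\xi^0-\xi^*\|^2_{M_h^{-1}} .
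\]
\end{corollary}
\begin{proof}
We have $M\preceq W-M\preceq(2n+3)M$, so \eqref{cond} holds with $c=n+2$. Normalize the problem and take coordinates with $M=I$. By \eqref{phi} and \eqref{Psi1},
\[
\frac{n+2}{4n+6}\|\xi\|^2\le\Psi(\xi)\le(n+2)\|\xi\|^2 .
\]
Moreover $\|\xi\|^2=\|u\|^2+2\ip pu+\|p\|^2\le\chi\ip pu$. Hence \eqref{descent} gives $\Psi(\xi^+)\le\big(1-\frac1{(n+2)\chi}\big)\Psi(\xi)$. The claim follows from $\|u\|\le\|\xi\|$ after returning to the original coordinates.
\end{proof}

The choice $\sigma=\sqrt{\mu_fL_f}$ gives $\chi=O(\alpha^{-1/2})$ as $\alpha\to0$. This is the order known for Douglas--Rachford splitting with a single inner product \cite{GB}.

\section{Concluding remarks}\label{s7}

We have determined the least memory of an unconditionally convergent splitting whose two subproblems use two prescribed inner products. It depends only on the inertia of their difference and never exceeds $\lceil7N/5\rceil$. The lower bound comes from one scalar invariant of the slow dynamics, and the upper bound from a method that treats eigendirections in pairs.

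The results concern stationary linear methods that solve each subproblem once per iteration and exactly. Algorithm \ref{alg2} uses small steps and serves to prove sharpness; we make no claim about its practical speed. It remains open whether a fixed larger number of subproblem solves per iteration can lower the memory when $W-M$ is indefinite.

\end{document}
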